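# On the Threshold of Total Ordinal Clustering for Midpath Trees of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a total order on the pairwise distances between $n$ points, it is NP-hard to find an edge-weighted tree whose leaf distances follow this order. Shah and Farach-Colton, who proved this, asked what can be achieved if points may be dropped. We answer the question for realizable orders without ties, in terms of the degree of the *midpath tree* of the order.

Fix $b\ge3$ and suppose the midpath tree has maximum degree at most $b+1$. A tree realizing the order on at least $n^{\log_b2}$ points can be found in polynomial time. We show that this exponent is optimal unless P = NP. For every fixed $\epsilon>0$, it is NP-hard to distinguish such orders that are realizable on all $n$ points from those that are realizable on no more than $n^{\log_b2+\epsilon}$ points.

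## 1 Introduction

Ordinal clustering builds a hierarchy, such as a phylogeny, from a ranking of distances rather than from their values. In *Total Ordinal Clustering* the input ranks all pairs of $n$ points. The task is to find a weighted tree on these points whose path lengths are ranked in the same way.

For trees with unit edge weights and no vertices of degree two, Kannan and Warnow [1] gave a polynomial algorithm for *triangle orders*, which compare only pairs with a common point. Kearney, Hayward and Meijer [2] gave one for total orders. Their starting point is the midpath tree, which consists of the edges forced by midpoints of paths. If this tree is binary, the weighted problem is a linear program. In general further edges are needed, and Shah and Farach-Colton [3] showed that the weighted problem is NP-hard for both kinds of order. Babson [4] gave another proof for triangle orders, in which vertices of degree four encode Boolean variables.

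In their conclusion, Shah and Farach-Colton propose dropping points until the order becomes realizable. We have found no published bounds for this question. Deletion of points has been studied for numerical tree metrics [5] and for the ordinal agreement of several given metrics [6]. Chatziafratis and Makarychev [7] determine the approximability of almost satisfiable systems of triplets or quartets, assuming the Unique Games Conjecture.

The midpath tree suggests a simple method: keep its largest binary subtree and solve the linear program. On a realizable order whose midpath tree has maximum degree $b+1$, this keeps at least $n^{\log_b2}$ points. We prove that, unless P = NP, **no polynomial algorithm achieves a better exponent, for any fixed $b\ge3$**. Thus degree three allows all points to be kept, while at degree four the best exponent is $\log_32\approx0.631$. Without a degree bound, one cannot always realize $n^\epsilon$ points, although a tree realizing all $n$ is promised to exist.

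The reduction puts a star with $b$ arms at each node of a complete $b$-ary tree. A satisfying assignment tells us how to expand the center of every star. If there is no such assignment, only a small fraction of the kinds of star can keep even three arms.

The stars encode a variant of Håstad's three-query test [8], taken over the integers as in Guruswami and Raghavendra [9]. We use one query per pair as in [10], and the layered label cover of [11]. Lemma 6 is in the spirit of Green's Fourier analysis on sparse sets [12]. The placement of the stars follows Zuckerman's combination of condensers and expander walks [13]. Dummy points are borrowed from [3], and perturbing a tree with ties appears in [4]. Two further ideas are needed. The noise in our test is itself a random tree, which lets us keep every point in the satisfiable case. We also analyze the test when the answers are known only through their order.

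Section 2 collects definitions and tools. Section 3 gives the algorithm. Section 4 constructs the stars, and section 5 assembles them into a total order. Section 6 lists open problems.

## 2 Preliminaries

### 2.1 Realizability and Midpath Trees

Throughout, an *order* is a strict total order $\prec$ on the unordered pairs of $n$ points. Let $T$ be a tree with non-negative edge weights whose leaves are a subset $S$ of the points. It *realizes* $S$ if $xy\prec x'y'$ implies $d_T(x,y)<d_T(x',y')$ for all pairs in $S$. The order is *realizable* if some tree realizes all its points. For a fixed tree shape, suitable weights can be found by linear programming.

Each pair $x,y$ splits the points into those closer to $x$ (including $x$) and those closer to $y$. In a realizing tree, this is the split made by the edge containing the midpoint of the path from $x$ to $y$. The *midpath tree*, if it exists, is the tree without vertices of degree two whose internal edges make exactly the non-trivial splits of this form. It is unique and computable in polynomial time, and every realizing tree contains all its splits [2, 3].

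We also use the four-point condition. For any four locations $x,y,z,o$ in a weighted tree, two of the sums $d(x,y)+d(z,o)$, $d(x,z)+d(y,o)$, $d(y,z)+d(x,o)$ are equal.

### 2.2 Label Cover

An instance of label cover is a bipartite multigraph with a map $\pi_e:\Gamma\to\Gamma'$ on each edge $e=(w,u)$. A labeling *satisfies* $e$ if $\pi_e$ maps the label of $w$ to the label of $u$. For every $\gamma>0$ there are fixed finite sets $\Gamma,\Gamma'$ for which it is NP-hard to distinguish the following cases [14, 15].

- **Yes:** some labeling satisfies every edge.
- **No:** no labeling satisfies more than a $\gamma$ fraction of the edges.

We may assume that, for a random edge and all $[0,1]$-valued functions $\varphi,\psi$,

$$E[\varphi(w)\psi(u)]\le E\varphi\,E\psi+\gamma\sqrt{E\varphi\,E\psi}.\tag{1}$$

To arrange this, form a new edge from $k\ge\gamma^{-2}$ independent old edges and a random index $l\le k$. Its left end is the tuple of all $k$ left ends, with labels in $\Gamma^k$. Its right end and its constraint come from the $l$-th edge. Yes instances stay satisfiable. Fixing $l$ and the other edges shows that the value does not increase. Finally $\mathrm{Var}(E[\psi\mid w])\le\mathrm{Var}(\psi)/k$, which gives (1) by Cauchy–Schwarz.

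### 2.3 Characters and Cosets

Write $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$, and let $\|t\|$ be the distance from $t$ to the nearest integer. The mean of $\chi(\alpha t)$ over $R$ consecutive integers $t$ has modulus at most $1/(2R\|\alpha\|)$.

**Lemma 1.** *Let $\varphi_1,\dots,\varphi_k$ be unit vectors whose pairwise inner products have modulus at most $\tau$. If $f$ has norm at most 1, then $\sum_l|\langle f,\varphi_l\rangle|^2\le1+k\tau$.*

Proof: The Gram matrix has operator norm at most $1+k\tau$. □

Let $M$ be a prime and let $K$ divide $M-1$. A *coset* means a coset of the group of $K$-th powers in $\mathbb F_M^*$.

**Lemma 2.** *(a) For a coset $\Omega$ and $\xi\ne0$ in $\mathbb F_M$, we have $|E_{s\in\Omega}\,\chi(\xi s/M)|\le2K/\sqrt M$.*

*(b) Let $f_1,\dots,f_r$ be non-constant, pairwise non-proportional affine forms on $\mathbb F_M^d$. The fraction of points at which each $f_l$ lies in a prescribed coset is $K^{-r}+O_r(M^{-1/2})$.*

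Proof: Expand the indicators of the cosets in multiplicative characters. Part (a) follows because Gauss sums have modulus at most $\sqrt M$.

For (b) we may assume $M>r$. Partition the space into parallel lines along which no form is constant. On all but an $r^2/M$ fraction of the lines, the forms have distinct roots $t_l$. On these lines apply Weil's bound: $\sum_t\prod_l\psi_l(t-t_l)=O_r(\sqrt M)$ unless all the characters $\psi_l$ are trivial [16, Chapter 5]. □

### 2.4 Well-Spread Labelings

We use the constant-seed condenser of Raz [17]; see also [13, Section 5]. For every $\alpha>0$ there are a constant $c$ and polynomial-time maps $\mathrm{Cond}:\{0,1\}^s\times[c]\to\{0,1\}^m$, with $m=\Theta(s)$, having the following property for large $s$. If the first argument is uniform on at least $2^{\alpha s}$ strings and the second is uniform and independent, then the output is within statistical distance $\alpha$ of a distribution with all probabilities at most $2^{-(1-\alpha)m}$.

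**Lemma 3.** *Fix $b\ge3$ and $0<\delta<1$. There is $\eta_0>0$ such that, for large $N$, one can compute in time $N^{O(1)}$ a depth $D=\Theta(\log N)$ and a labeling by $[N]$ of the internal nodes of the complete $b$-ary tree of depth $D$, with the following property.*

*Let $I_0,\dots,I_{D-1}\subseteq[N]$ have size at most $\eta_0N$ each. Call a node of depth $\ell$ a hit if its label is in $I_\ell$. Then there is a set $Y$ of at most $b^{\delta D}$ nodes such that every root-to-leaf path contains a node of $Y$ from which onward it has at most $\delta D$ hits.*

Proof: For an absolute integer constant $a$, there are explicit $2^a$-regular graphs on $2^r$ vertices, for all $r$, whose walk matrices have second singular value at most $1/2$ [18]. Put $\theta=\delta/4$ and $\alpha=\theta/(16a)$. Take the condenser with $s=\lceil D\log_2b\rceil$, choosing $D=\Theta(\log N)$ so that $2^{m/2}\ge N$. Choose an integer constant $h\ge4/\theta$ so large that $t=\lfloor m/(2ah)\rfloor$ satisfies $ct\le\theta D$. Set $\eta_0=2^{-2h-1}$.

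An $m$-bit string describes a $t$-step walk in the $h$-th power of the expander on $2^{m-aht}$ vertices. Reducing the vertices reached modulo $N$ gives $t$ labels. Cut the levels of the tree into *stretches* of $ct$ levels, with $I_\ell$ empty for $\ell\ge D$. For a node $v$ on the top level of a stretch, apply the condenser to its address with each of the $c$ seeds, and concatenate the resulting labels. Give the $l$-th of these $ct$ labels to all nodes of the subtree of $v$ on the $l$-th level of the stretch.

Fix a stretch. One step of the walk, followed by restriction to a set of density at most $2\eta_0$, has operator norm at most $\sqrt{2\eta_0}+2^{-h}=2^{1-h}$. So for each seed, the fraction of $m$-bit strings producing more than $\theta t$ hits is at most
$$2^t\,2^{(1-h)\theta t}\le2^{-h\theta t/2}\le2^{-2\alpha m}.$$
Let $Z$ be the union of these $c$ sets of strings.

Call $v$ *bad* if its $ct$ labels give more than $2\theta ct$ hits. More than a $\theta$ fraction of the seeds send a bad node into $Z$. If the stretch had at least $2^{\alpha s}$ bad nodes, the condenser would bound the average of this fraction by $\alpha+c2^{-\alpha m}<\theta$. Hence it has fewer than $2^{\alpha s}\le b^{\theta D}$ bad nodes.

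Let $Y$ contain the root and all nodes $ct$ levels below a bad node, taking leaves instead if the tree ends sooner. Then $|Y|\le1+Db^{2\theta D}\le b^{\delta D}$. After the stretch of its last bad node, or from the root if it has none, a path has at most $2\theta(D+ct)\le\delta D$ hits. □

## 3 Keeping a Binary Subtree

**Theorem 1.** *Let $b\ge2$. Given an order whose midpath tree exists and has maximum degree at most $b+1$, one can in polynomial time either find a tree realizing at least $n^{\log_b2}$ points or conclude that the order is not realizable.*

Proof: Put $\alpha=\log_b2$. We claim that a rooted tree with $k$ leaves and at most $b$ children per node contains a subtree with at least $k^\alpha$ of its leaves and at most two children per node.

Recursively keep the two largest children. Let their leaf counts be $k_1\ge k_2\ge0$. The function $(1+t^\alpha)^{1/\alpha}$ is concave, with values $1$ at $t=0$ and $b$ at $t=1$. It is therefore at least $1+(b-1)t$ on $[0,1]$. Hence
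$$k_1^\alpha+k_2^\alpha\ge(k_1+(b-1)k_2)^\alpha\ge k^\alpha,$$
and the claim follows by induction.

Root the midpath tree at a leaf, apply the claim, and keep that leaf too. We obtain a set $S$ of at least $1+(n-1)^\alpha\ge n^\alpha$ points on which the midpath tree is binary. Any tree realizing the whole order restricts to this shape on $S$. So the linear program for $S$ is feasible whenever the order is realizable. □

## 4 A Hard Family of Gadgets

A gadget describes a star, together with instructions for breaking ties against other stars. We shall compare both the sums and the differences of arm lengths.

**Definition 1.** *A gadget consists of integer heights $H_1>\dots>H_b$ and integer positions $p_{ij}^+,p_{ij}^-$ for $i<j$. Its keys are the pairs $(H_i\pm H_j,\ p_{ij}^\pm)$, ordered lexicographically. The first entry of a key is its base value. A family is a list of gadgets with all heights in $[10U,11U]$, for a positive integer $U$, in which the sign and the base value determine $(i,j)$.*

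**Definition 2.** *A family is resolvable if each gadget can be given reals $x_i$ and $t_{ij}$ such that:*

- *in some rooted weighted tree with leaves $1,\dots,b$, the lowest common ancestor of $i$ and $j$ is at distance $t_{ij}/2$ from the root;*
- *with $q_{ij}^+=x_i+x_j-t_{ij}$ and $q_{ij}^-=x_i-x_j$, the offset $q_{ij}^\pm-p_{ij}^\pm$ depends only on the sign and the base value, throughout the family.*

**Definition 3.** *A set of gadgets is consistent if each member can be given a triple $i<j<k$ and six reals $d_{ij}^\pm,d_{ik}^\pm,d_{jk}^\pm$ that satisfy at least one of*

$$d_{ij}^+=d_{ik}^++d_{jk}^-,\qquad d_{ij}^+=d_{ik}^-+d_{jk}^+,\qquad d_{ik}^+=d_{ij}^-+d_{jk}^+.\tag{2}$$

*Moreover, when two members have numbers with the same indices and sign, a strictly smaller key must have a strictly smaller number.*

**Theorem 2.** *Fix $b\ge3$ and $\eta>0$. Given a family of $N$ gadgets, it is NP-hard to distinguish the case that it is resolvable from the case that every consistent subset has at most $\eta N$ members.*

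Proof: We reduce from label cover. The constant $\gamma$ is small in terms of $b$ and $\eta$. After $\gamma$ and the label sets are fixed, we choose a large constant $R$ and then a large constant $P$. Terms $O(1/P)$ may depend on all constants chosen before $P$.

*Patterns.* A *pattern* is an outcome of the following experiment.

1. Choose independent random edges $e_l=(w_l,u_l)$ for $1\le l<b$. For $1\le i\le b$ put
$$w^{(i)}=(u_1,\dots,u_{i-1},w_i,\dots,w_{b-1}),\qquad\Lambda_i=(\Gamma')^{i-1}\times\Gamma^{b-i}.$$
Applying $\pi_{e_i}$ to coordinate $i$ maps $\Lambda_i$ to $\Lambda_{i+1}$. Through these maps, a function on $\Lambda_j$ is also a function on $\Lambda_i$ for $i<j$.
2. Choose independent uniform functions $x_i:\Lambda_i\to[P^{b+1-i}]$.
3. For $i=b-1,\dots,1$, and independently for each $\lambda\in\Lambda_i$, choose a uniform *partner* $j>i$ and a uniform integer $t$ with $(b-i-1)R<t\le(b-i)R$. Set $t_{ij}(\lambda)=t$. For the other $k>i$ set $t_{ik}(\lambda)=t_{jk}(\lambda)$, where $t_{jk}=t_{kj}$.

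Step 3 grows a rooted tree. Leaf $i$ branches off the path to its partner at distance $t/2$ from the root, beyond all earlier branch points.

The *queries* of the pattern are the vectors
$$q_{ij}^+=x_i+x_j-t_{ij},\qquad q_{ij}^-=x_i-x_j$$
in $\mathbb Z^{\Lambda_i}$, each carrying the *tag* $(i,j,\pm,w^{(i)})$. The *position* of a query is its first coordinate. Its *class* consists of its tag and its vector modulo constant vectors.

*Heights.* Let $K$ be a polynomially bounded integer that is at least the instance size and at least the number of classes of tagged vectors with entries in $[-3P^b,3P^b]$. Terms $o(1)$ refer to $K\to\infty$. Let $M$ be the least prime congruent to 1 modulo $K^{4b^2}$. By Linnik's theorem, $M=K^{O(1)}$. Assign distinct cosets to the classes, and write $\Omega(q)$ for the coset of the class of $q$.

Call $z\in\{0,\dots,M-1\}^b$ *admissible* for a pattern if $z_i\pm z_j\in\Omega(q_{ij}^\pm)$ modulo $M$, for all $i<j$ and both signs. For every pattern and every admissible $z$, create a gadget. Its positions are those of the queries, and its heights are
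$$H_i=(22b-2i)M+z_i.$$
Take $U=2bM$. A base value determines its coset, hence a class, hence $(i,j)$. So we have a family, and it is computable in polynomial time.

Lemmas 4 and 8 below complete the proof. □

**Lemma 4.** *In the Yes case the family is resolvable.*

Proof: A satisfying labeling gives $w^{(i)}$ a label $\lambda_i\in\Lambda_i$, and $\lambda_i$ maps to $\lambda_{i+1}$. Use the numbers $x_i(\lambda_i)$ and $t_{ij}(\lambda_i)$. Step 3 supplies the tree. The offset of a query $q$ is $q(\lambda_i)$ minus its first coordinate. This depends only on the class of $q$, which the base value determines. □

For the rest of this section assume the No case.

### 4.1 The Three-Query Test

Fix $i<j<k$ and one equation of (2). Name its terms $A=B+C$, in the order written. Let $q_A,q_B,q_C$ be the corresponding queries, and let $s_A,s_B,s_C$ be their base values modulo $M$. Then $s_A=s_B+s_C$.

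Condition on all edges except $e=e_i=(w,u)$, on all $x_l$ except $x_i,x_j$, and on the choices in step 3 for indices greater than $i$. Put $\Lambda=\Lambda_i$ and $\Lambda'=\Lambda_j$. Let $\pi:\Lambda\to\Lambda'$ be the map from step 1, which depends on $e$. The tags of $q_A,q_B$ now depend only on $w$, and that of $q_C$ only on $u$.

The *noise* $\mu=q_A-q_B-q_C\circ\pi$ equals $t_{ik}-t_{ij}$, $t_{jk}-t_{ij}$ or $t_{jk}-t_{ik}$ for the three equations, respectively. Given $e$, its coordinates are independent. With probability at least $1/b$, a coordinate is drawn uniformly from $R$ consecutive integers. This happens when the partner is $j$ for the first two equations, and $k$ for the third.

The *test* is the following distribution. Choose $e$ and $\mu$ as above. Independently choose $y$ uniformly from the range of $x_i$, and $x$ uniformly from the range of $q_C$, which is a box of side $P^{b+1-j}$. Put
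$$q_B=y,\qquad q_C=x,\qquad q_A=y+x\circ\pi+\mu.$$
Then choose $(s_A,s_B,s_C)$ uniformly among the *valid* triples, those with $s_X\in\Omega(q_X)$ for $X=A,B,C$ and $s_A=s_B+s_C$.

We check that a random gadget has this distribution, averaged over the conditioning, up to statistical distance $O(1/P)+o(1)$.

- Put $r=b(b-1)$. By Lemma 2(b), every pattern has $(1+o(1))M^bK^{-r}$ admissible vectors. All patterns are equally likely, so a random gadget has an almost uniform pattern.
- In a pattern, $q_B$ is $x_i$ plus an independent vector whose entries are an $O(1/P)$ fraction of the side of the box of $x_i$. Replacing $q_B$ by $y$ therefore costs $O(1/P)$.
- There are $(1+o(1))M^2K^{-3}$ valid triples. On the affine space of vectors $z$ with given $(s_B,s_C)$, the other $r-3$ forms are non-constant. Indeed, $(z_i,z_j,z_k)$ can move along a vector with entries $\pm1$, which fixes exactly one form for each of the three pairs, and the other coordinates are free. Two of the $r-3$ forms can become proportional only when $(s_B,s_C)$ lies on one particular line. So all but $O(M)$ valid triples have $(1+o(1))M^{b-2}K^{3-r}$ admissible extensions. The exceptions have $O(M^{b-1})$ extensions in total, which is negligible.

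### 4.2 Soundness of the Test

Fix a constant $L$ before $R$, and partition the integers into intervals of length $L$. A *block* consists of the $L$ queries of one class whose positions form such an interval. A function of queries is *balanced* if it sums to zero on every block. The functions in Lemmas 5 and 6 are complex-valued with modulus at most 1.

**Lemma 5.** *Let $0<\delta<1$. Suppose $\gamma$ is small enough in terms of $b$ and $\delta$, and $R,P$ are large enough. If $f_C$ is balanced, then $|E\,f_A(q_A)f_B(q_B)f_C(q_C)|\le\delta$.*

Proof: Replace $f_A$ by the periodic extension of its restriction to the box of $y$. This changes the expectation by $O(1/P)$. For each $w$, expand over the characters of this box:
$$f_A(y)=\sum_\alpha\hat A_w(\alpha)\chi(\alpha\cdot y),\qquad f_B(y)=\sum_\alpha\hat B_w(\alpha)\chi(-\alpha\cdot y).$$
By Parseval, $\sum_\alpha|\hat A_w(\alpha)\hat B_w(\alpha)|\le1$. For $\beta\in(\mathbb R/\mathbb Z)^{\Lambda'}$ put $\hat C_u(\beta)=E_xf_C(x)\chi(\beta\cdot x)$. Let $\pi\alpha$ be the vector of sums of $\alpha$ over the fibers of $\pi$. The expectation becomes
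$$E_e\sum_\alpha\hat A_w(\alpha)\hat B_w(\alpha)\,\hat C_u(\pi\alpha)\,E_\mu\chi(\alpha\cdot\mu).$$

Put $\phi=\delta/(120L|\Lambda||\Lambda'|)$ and take $R\ge1/\phi$. Call a coordinate $\lambda$ of $\alpha$ *large* if $\|\alpha_\lambda\|\ge\phi$. Each large coordinate contributes a factor of modulus at most $1-1/(2b)$ to $E_\mu\chi(\alpha\cdot\mu)$.

Call $\alpha$ *good* for $e$ if it has at most $k_0=2b\ln(4/\delta)$ large coordinates and $|\hat C_u(\pi\alpha)|\ge\delta/4$. The other terms contribute at most $\delta/4$. So if the lemma fails, then
$$E_e\sum_{\alpha\text{ good}}|\hat A_w(\alpha)\hat B_w(\alpha)|\ge\delta/2.\tag{3}$$

For each $u$, take a maximal list of vectors $\beta$ with $|\hat C_u(\beta)|\ge\delta/4$, any two of which are at distance at least $\phi$ in some coordinate. Their characters have pairwise inner products at most $1/(2\phi P)$ on the box of $x$. For large $P$, Lemma 1 rules out a sublist of length $\lfloor32/\delta^2\rfloor+1$. Thus the list has at most $32/\delta^2$ members.

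All but an $O(1/P)$ fraction of the box of $x$ is covered by whole blocks. Within a block, $\chi(\beta\cdot x)$ varies by at most $7L\|\sum_{\lambda'}\beta_{\lambda'}\|$. Since $f_C$ is balanced,
$$|\hat C_u(\beta)|\le7L\Big\|\sum_{\lambda'}\beta_{\lambda'}\Big\|+O(1/P).$$
Each listed $\beta$ therefore has a coordinate $\lambda'(\beta)$ with $\|\beta_{\lambda'(\beta)}\|\ge\delta/(60L|\Lambda'|)=2|\Lambda|\phi$.

Label $u$ by $\lambda'(\beta)$ for a random listed $\beta$. For $w$, choose $\alpha$ with probability $|\hat A_w(\alpha)\hat B_w(\alpha)|$, and take a random large coordinate as the label. Use arbitrary labels when these rules give none.

If $\alpha$ is good, some listed $\beta$ is within $\phi$ of $\pi\alpha$ in every coordinate. Then $\|(\pi\alpha)_{\lambda'(\beta)}\|\ge|\Lambda|\phi$, so the fiber of $\lambda'(\beta)$ contains a large coordinate of $\alpha$. By (3), $\pi$ maps the label of $w$ to that of $u$ with probability at least $\delta^3/(64k_0)$. In that event their $i$-th coordinates satisfy $e$. This is impossible when $\gamma<\delta^3/(64k_0)$. □

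Next we allow the functions to depend on the residues. Define
$$f_X^\xi(q)=E_{s\in\Omega(q)}f_X(q,s)\chi(\pm\xi s/M),$$
with the minus sign for $A$ and the plus sign for $B,C$. Parseval gives $\sum_\xi|f_X^\xi(q)|^2\le2K$. Expanding the condition $s_A=s_B+s_C$ in characters, and using the count of valid triples, gives
$$E[f_Af_Bf_C\mid q_A,q_B,q_C]=\sum_{\xi\in\mathbb F_M}f_A^\xi(q_A)f_B^\xi(q_B)f_C^\xi(q_C)+o(1).\tag{4}$$

If $f_A=1$, the terms with $\xi\ne0$ total at most $4K^2/\sqrt M$, by Lemma 2(a). Since $e,y,x$ are independent, (1) now shows that all $[0,1]$-valued functions $\varphi(q_B,s_B)$ and $\psi(q_C,s_C)$ satisfy
$$E[\varphi\psi]\le E\varphi\,E\psi+\gamma\sqrt{E\varphi\,E\psi}+o(1).\tag{5}$$
The $o(1)$ is absent for functions of the queries alone.

**Lemma 6.** *Let $0<\rho<1$. Suppose $\gamma\le\rho^3$ and Lemma 5 holds with $\delta=\rho^6$. If $f_C(\cdot,s)$ is balanced for every $s$, then for large $K$*
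$$|E\,f_A(q_A,s_A)f_B(q_B,s_B)f_C(q_C,s_C)|\le11\rho.$$

Proof: For a fixed query, at most $2KM^{1/4}$ values of $\xi$ have $|f_X^\xi|\ge M^{-1/8}$. By Lemmas 1 and 2(a), the sum of $|f_X^\xi|^2$ over these values is at most 2.

Call $\xi$ *heavy* for the query if $|f_X^\xi|\ge\rho$. At most $2/\rho^2$ values are heavy. Let $p_X(\xi)$ be the probability that $\xi$ is heavy for $q_X$, so that $\sum_\xi p_X(\xi)\le2/\rho^2$. Call $\xi$ *popular* if $p_C(\xi)\ge\rho^3$. We bound the expectation of (4) in four parts.

- There are at most $2/\rho^5$ popular values. Each $f_C^\xi$ is balanced, so they contribute at most $2\rho$ by Lemma 5.
- Among the rest, terms with a factor smaller than $M^{-1/8}$ contribute at most $6KM^{-1/8}=o(1)$, by Cauchy–Schwarz.
- Among the rest, terms not heavy for $q_B$ or not heavy for $q_C$ contribute at most $4\rho$, again by Cauchy–Schwarz.
- By (5) for functions of the queries, the expected number of unpopular values heavy for both is at most $\sum_{\xi\text{ unpopular}}(p_Bp_C+\gamma\sqrt{p_Bp_C})\le2\rho+2\gamma/\rho^2\le4\rho$.

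The total is $10\rho+o(1)$. □

An order confines an answer only to an interval. For each $X\in\{A,B,C\}$ and each residue $s$, let $F_X(s,\cdot):\mathbb Z\to\mathbb R$ be strictly increasing. In an outcome of the test, let $p_X$ now denote the position of $q_X$, and put
$$I_X=[F_X(s_X,p_X),\ F_X(s_X,p_X+1)].$$
The outcome *passes* if $a_A=a_B+a_C$ for some numbers $a_X\in I_X$.

**Lemma 7.** *Fix an integer $m\ge1$. For suitable constants $\gamma,R,P$ and large $K$, the probability of passing is less than $10/m$, for all choices of the functions $F_X$.*

Proof: Put $m'=m(2m+2)+1$, $L=2000m'm^4$ and $\rho=1/(400m^2)$. Choose the constants so that Lemma 6 applies. Suppose the probability of passing is at least $10/m$. The intervals may have very different lengths, so we first find a single scale at which to read them.

*Comparing lengths.* Suppress the residues, and define
$$\Delta=F_A(p_A)-F_B(p_B)-F_C(p_C),$$
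$$W_B=F_B(p_B+2m+1)-F_B(p_B-2m),\qquad W_C=F_C(p_C+m')-F_C(p_C-m').$$

The *shift* by $(g,g')$ adds the constant $g$ to $y$ and $g'$ to $x$, and hence $g+g'$ to $q_A$. It keeps the classes and residues. Bounded shifts change the distribution by $O(1/P)$.

Consider the passing outcomes for which none of the shifts by $h(g,g')$, $1\le h\le m$, passes. The shifts of this set by $h(g,g')$, $0\le h\le m$, are disjoint. So the set has probability at most $1/m+O(1/P)$. Discard these outcomes for the four directions $\pm(2,-1)$ and $\pm(2m+1,-2m-2)$.

Take a remaining passing outcome. Let $a_X^+$ and $a_X^-$ be witnesses for its passing shifts in the directions $(2,-1)$ and $-(2,-1)$. Then
$$W_B\ge a_B^+-a_B^-=(a_A^+-a_A^-)+(a_C^--a_C^+)\ge|I_A|+|I_C|.$$
Also $W_B\ge|I_B|$. Hence $|\Delta|\le|I_A|+|I_B|+|I_C|\le2W_B$.

Now take witnesses for the directions $\pm(2m+1,-2m-2)$. Here $a_A^-\ge a_A^+$, so
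$$W_C\ge a_C^--a_C^+=(a_A^--a_A^+)+(a_B^+-a_B^-)\ge W_B.$$

*Choosing the scale.* Take quantiles $0<\sigma_1\le\dots\le\sigma_m$ of $W_B$, so that $W_B$ falls in each component of $\mathbb R\setminus\{\sigma_1,\dots,\sigma_m\}$ with probability at most $1/m$. By (5), $W_B$ and $W_C$ fall in the same component with probability at most $1/m+\gamma+o(1)$. Discard these outcomes too.

Outcomes of total probability at least $1/m$ remain, and for each of them $[W_B,W_C]$ contains a quantile. So there is a fixed $\sigma>0$ with
$$\Pr[\,|\Delta|\le2\sigma\text{ and }W_C\ge\sigma\,]\ge1/m^2.$$

*Constructing balanced functions.* Let $\theta$ be a centered Gaussian with $E_\theta\chi(\theta t)=\exp(-t^2/2\sigma^2)$. Define
$$f_A=\chi(\theta F_A(p_A)),\qquad f_B=\chi(-\theta F_B(p_B)),\qquad f_C=\mathbf1[W_C\ge\sigma]\,\chi(-\theta F_C(p_C)).$$
Then
$$E_\theta E[f_Af_Bf_C]=E\big[\mathbf1[W_C\ge\sigma]\exp(-\Delta^2/2\sigma^2)\big]\ge\exp(-2)/m^2.$$

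Let $\bar f_C$ be the average of $f_C$ over the block, with the residue fixed. List the positions of a block at which $W_C\ge\sigma$ in increasing order. Between entries $2m'$ places apart, $F_C$ grows by at least $\sigma$, because they enclose the window defining $W_C$ at the middle entry. Expanding the square gives
$$E_\theta|\bar f_C|^2\le\frac{4m'}{L}\sum_{l\ge0}\exp(-l^2/2)\le\frac{8m'}L.$$
By the choice of $L$, we get $E_\theta|\bar f_C|\le\exp(-2)/(2m^2)$.

So for some $\theta$, the balanced function $(f_C-\bar f_C)/2$ has correlation at least $\exp(-2)/(4m^2)$ with $f_Af_B$. This exceeds $11\rho$, contradicting Lemma 6. □

**Lemma 8.** *In the No case every consistent set has at most $\eta N$ gadgets.*

Proof: Use the constants of Lemma 7 for $m=\lceil100b^3/\eta\rceil$, and suppose a larger consistent set exists. There are at most $b^3$ choices of a triple and an equation. For each of the three terms, record the carry $\lfloor(z_l\pm z_{l'})/M\rfloor$, which has two possible values. More than $\eta N/(8b^3)$ members of the set agree in their triple, equation and carries.

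Among these gadgets, $s_X$ determines the base value of term $X$. So for fixed $s_X$, a smaller position has a strictly smaller number. We can therefore choose strictly increasing functions $F_X(s,\cdot)$ such that each number lies in its interval $I_X$. All these gadgets then pass.

By section 4.1 and Lemma 7, the fraction of passing gadgets is at most $10/m+O(1/P)+o(1)<\eta/(8b^3)$. This is a contradiction. □

## 5 NP-hardness above the Threshold

**Theorem 3.** *Fix $b\ge3$ and $\epsilon>0$. Given an order on $n$ points whose midpath tree exists and has maximum degree $b+1$, it is NP-hard to distinguish the case that the order is realizable from the case that no tree realizes more than $n^{\log_b2+\epsilon}$ of its points.*

Proof: Choose an integer $J\ge\max(2,4/\epsilon)$ and put $\delta=1/J$. Take $\eta_0$ from Lemma 3. We reduce from Theorem 2 with $\eta=\eta_0/J$.

*The points.* The *skeleton* is the complete $b$-ary tree of depth $D$, with a gadget assigned to each internal node by Lemma 3. Number the internal nodes by distinct positive integers $\mathrm{id}(v)\le b^D$. The points are the leaves of the skeleton, together with two *dummy points* $v^-,v^+$ for each internal node $v$. Thus $b^D\le n\le2b^D=N^{O(1)}$.

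The *local tree* of $v$ starts as a star centered at $v$, whose $i$-th arm has length $H_i$ and ends at the $i$-th child. Heights are measured from $v$. At height $5U$ on arm $b$, attach the two dummies by separate edges, so that their heights are
$$8U+3^{-2\,\mathrm{id}(v)}\ \text{ for }v^-,\qquad13U+3^{-2\,\mathrm{id}(v)-1}\ \text{ for }v^+.$$
The $b+2$ ends of the local tree are its *ports*. Any two points are *separated* at a unique node, where they lie behind different ports.

Each pair of ports has a *local distance* and a positive *local difference* of heights. Give each such quantity the extended key
$$(\text{its value},\ \text{its position in the gadget},\ \mathrm{id}(v)),$$
with position 0 if a dummy is involved.

The fractional part of a value identifies the dummies involved, and the heights at one node are distinct. So a local distance involving a dummy equals no other local distance. Equal local distances without dummies have the same $(i,j)$, by Definition 1, and so belong to different nodes. The same statements hold for local differences. In particular, extended keys never tie.

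*The order.* Compare two pairs of points as follows.

1. If they are separated at different depths, the deeper pair is smaller.
2. If they are separated at the same depth, but not by the same two ports of the same node, compare the extended keys of their local distances.
3. Otherwise write them as $xy$ and $x'y'$, with $x,x'$ behind one port and $y,y'$ behind the other. If $x\ne x'$, the node separating them *votes* that the pair using the higher port is larger. The same applies to $y,y'$. If the votes conflict, the shallower node wins. At equal depths, the node whose local difference has the larger extended key wins.

To see that this is a total order, note that rule 3 is lexicographic. Descend toward $x$ and $y$ simultaneously. At the first depth where the two pairs use different ports, compare the sums of the heights of the ports used, counting 0 for a path that has ended. A tie requires two equal local differences. So it involves only the two port pairs $(i,j)$ and $(j,i)$, and the keys break it.

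*The midpath tree.* Glue the local trees together, scaling those at depth $\ell$ by $\tau^\ell$ for a sufficiently small $\tau>0$. Call the result $T_0$. When two pairs share a point, rule 2 compares local distances at a single node, and rule 3 has a single vote. Neither needs a tie to be broken. Hence $T_0$ agrees with $\prec$ on all such comparisons.

Every internal edge of $T_0$ contains a midpoint:

- For $i<b$, arm $i$ of $v$ contains the midpoint of $v^-$ and any point behind port $i$.
- The part of arm $b$ beyond height $5U$ contains the midpoint of $v^-$ and any point behind port $b$.
- The first part of arm $b$ contains the midpoint of $v^+$ and any point behind port 1.

So the midpath tree has the shape of $T_0$. Its internal vertices have degree $b$, $b+1$ or 4, and its maximum degree is $b+1$.

The next two lemmas complete the proof. □

**Lemma 9.** *If the family is resolvable, then $\prec$ is realizable.*

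Proof: Take a small $\zeta>0$ and the numbers from Definition 2. In the local tree of $v$, move port $i$ to height
$$H_i+\zeta x_i+\zeta^2\,\mathrm{id}(v)(b-i).$$
Expand the center so that the paths to ports $i$ and $j$ part at height $\zeta t_{ij}/2$. Keep the heights of the dummies and of their attachment point. The local distance and local difference of ports $i<j$ become
$$H_i+H_j+\zeta q_{ij}^++\zeta^2\,\mathrm{id}(v)(2b-i-j),\qquad H_i-H_j+\zeta q_{ij}^-+\zeta^2\,\mathrm{id}(v)(j-i).$$

For a given sign, equal base values have the same $(i,j)$ and the same offset. So for small $\zeta$, the local distances are ordered by their extended keys, and so are the local differences.

Glue these trees with scale $\tau^\ell$ at depth $\ell$, taking $\tau$ small after $\zeta$ is fixed. The leading terms of the distances give rules 1 and 2. In rule 3, $d(x,y)-d(x',y')$ is the height difference of $x,x'$ plus that of $y,y'$. Its leading term has the sign of the winning vote. □

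**Lemma 10.** *If every consistent set has at most $\eta N$ gadgets, then no tree realizes more than $n^{\log_b2+\epsilon}$ points.*

Proof: Let $T$ realize $S$, where $|S|\ge3$. For a skeleton node $v$, let $S_v$ be the points of $S$ in its subtree, including dummies. Call $v$ *alive* if $S_v$ is non-empty, and *wide* if it has at least three alive children. Among the alive children of a node, the one of largest index is *last* and the others are *early*.

*Early nodes are separated in $T$.* Let $v$ be early. Choose $x\in S_v$, and choose $y\in S$ in the subtree of a later sibling. In $T_0$, the midpoint of $x$ and $y$ lies on the arm leading to $v$. So the points of $S$ closer to $x$ than to $y$ are exactly those of $S_v$. The same must hold in $T$. Therefore the midpoint $o_v$ of $x$ and $y$ in $T$ lies on every path from $S_v$ to $S\setminus S_v$.

*Wide nodes give consistent sets.* Say that an alive node $v$ has *run* $r\ge0$ if it is reached from an early node $v^*$ by $r$ steps to last children. Fix $\ell$ and $r$, and consider the wide nodes of depth $\ell$ and run $r$. Their ancestors $v^*$ are distinct nodes of equal depth, so the sets $S_{v^*}$ are disjoint. We claim that the gadgets at these wide nodes form a consistent set.

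Choose one such node $v$ for each of these gadgets. Choose points $y_i,y_j,y_k\in S$ behind three of its children $i<j<k$. Put
$$d_{ij}^+=d_T(y_i,y_j),\qquad d_{ij}^-=d_T(y_i,o_{v^*})-d_T(y_j,o_{v^*}),$$
and similarly for the other two pairs. The four-point condition for $y_i,y_j,y_k,o_{v^*}$ is exactly the statement that an equation of (2) holds. By rule 2, the numbers $d^+$ respect the keys.

For $d^-$, let another chosen node $v'$ have points $y_i',y_j'$ behind its ports $i,j$. Every path from $S_v$ to $S_{v'}$ passes through both $o_{v^*}$ and $o_{v'^*}$. Hence
$$d_T(y_i,y_j')-d_T(y_j,y_i')=d_{ij}^-(v)-d_{ij}^-(v').$$
The two pairs on the left are compared by rule 3, with conflicting votes from $v$ and $v'$. So the left side is positive when $v$ has the larger key. This proves the claim.

Let $I_\ell$ be the set of gadgets at wide nodes of depth $\ell$ and run less than $J$. Then $|I_\ell|\le J\eta N=\eta_0N$. Take the set $Y$ from Lemma 3.

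*Counting alive nodes.* Every alive node is either an ancestor of a node of $Y$, or is reached from a node of $Y$ by a downward path with at most $\delta D$ hits. To count nodes of the second kind, walk randomly downward from an alive node of $Y$. If there is one alive child, go to it. If there are several, go to the last with probability $1/2$, and otherwise to a uniformly chosen early child.

Call a step *expensive* if it goes from a wide node to an early child. Such a step has probability at least $1/(2b)$, and every other step has probability at least $1/2$. Each expensive step after the first either leaves a hit or comes immediately after $J$ steps to last children. A path with at most $\delta D$ hits therefore has at most $2\delta D+1$ expensive steps. The walk follows it with probability at least $2^{-D}b^{-2\delta D-1}$.

So each node of $Y$ accounts for at most $2^Db^{2\delta D+1}$ alive nodes at each depth. Every point of $S$ is an alive leaf or one of the two dummies of an alive node. For large $D$ we conclude that
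$$|S|\le2(D+1)\,|Y|\,2^Db^{2\delta D+1}\le2^Db^{4\delta D}\le n^{\log_b2+\epsilon}.\qquad□$$

**Corollary 1.** *Assume P ≠ NP, and fix $b\ge3$ and $\epsilon>0$. No polynomial algorithm finds, for every realizable order whose midpath tree has maximum degree at most $b+1$, a tree realizing at least $n^{\log_b2+\epsilon}$ points. Without the degree bound, none finds a tree realizing at least $n^\epsilon$ points.*

Proof: The output of such an algorithm can be checked in polynomial time, so it would distinguish the two cases of Theorem 3 for $\epsilon/2$. For the second statement, choose $b$ with $\log_b2<\epsilon/2$. □

## 6 Conclusion and Future Work

For realizable total orders with midpath trees of bounded degree, the binary subtree of section 3 achieves the best exponent possible in polynomial time, unless P = NP. In particular, Total Ordinal Clustering is polynomial when the midpath tree has maximum degree three, and NP-hard when it has maximum degree four.

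In our instances, $T_0$ realizes every comparison between pairs with a common point. So the hardness persists even when the triangle order is realizable on the midpath tree itself. For the same reason, our proof gives no lower bound for triangle orders. Theorem 1 applies to them with the same proof, and it would be interesting to know whether its exponent can be improved there. We also leave open the other criterion proposed in [3], the least number of inversions.

## References

[1] S. Kannan and T. Warnow, *Tree reconstruction from partial orders*, SIAM J. Computing, 24, 1995.

[2] P. Kearney, R. Hayward and H. Meijer, *Evolutionary trees and ordinal assertions*, Algorithmica, 25, pp. 196-221, 1999.

[3] R. Shah and M. Farach-Colton, *On the complexity of ordinal clustering*, J. Classification, 23, pp. 79-102, 2006.

[4] E. Babson, *Reconstructing metric trees from order information on triples is NP complete*, arXiv:math/0603116, 2006.

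[5] A. Sidiropoulos and Y. Wang, *Metric embedding with outliers*, arXiv:1508.03600, 2015.

[6] D. Wang and Y. Wang, *Ordinally consensus subset over multiple metrics*, arXiv:2011.05557, 2020.

[7] V. Chatziafratis and K. Makarychev, *Triplet reconstruction and all other phylogenetic CSPs are approximation resistant*, FOCS, 2023.

[8] J. Håstad, *Some optimal inapproximability results*, J. ACM, 48, 2001.

[9] V. Guruswami and P. Raghavendra, *A 3-query PCP over integers*, STOC, 2007.

[10] A. Samorodnitsky and L. Trevisan, *A PCP characterization of NP with optimal amortized query complexity*, STOC, 2000.

[11] I. Dinur, V. Guruswami, S. Khot and O. Regev, *A new multilayered PCP and the hardness of hypergraph vertex cover*, SIAM J. Computing, 34, 2005.

[12] B. Green, *Roth's theorem in the primes*, Annals of Mathematics, 161, 2005.

[13] D. Zuckerman, *Linear degree extractors and the inapproximability of Max Clique and Chromatic Number*, Theory of Computing, 3, pp. 103-128, 2007.

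[14] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM, 45, 1998.

[15] R. Raz, *A parallel repetition theorem*, SIAM J. Computing, 27, 1998.

[16] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd edition, Cambridge University Press, 1997.

[17] R. Raz, *Extractors with weak random seeds*, STOC, 2005.

[18] S. Hoory, N. Linial and A. Wigderson, *Expander graphs and their applications*, Bull. AMS, 43, 2006.
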